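# Nested Lewisian Counterfactuals over Causal Bases: From Presburger to Second-Order Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

Aguilera-Ventura, Liu, Lorini and Rozplokhas interpret counterfactuals over states made of a valuation and a base of propositional causal laws. They prove that model checking is PSPACE-complete when the laws come from a finite list given in the input. They conjecture that it is harder in the universal model, which contains all states. We show that there, with unrestricted nesting of conditionals, it is many-one equivalent to true second-order arithmetic. Over all states with finite bases it is equivalent to true first-order arithmetic. Over the finite states of a finite vocabulary given in the input, it is decidable and polynomial-time equivalent to Presburger arithmetic. It remains undecidable, at nesting depth 12, when the bases are exactly the finite acyclic systems of Boolean structural equations. All our lower bounds use conditionals inside antecedents.

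## 1 Introduction

In the tradition of Stalnaker [15] and Lewis [13], a counterfactual is true when its consequent holds at the closest worlds satisfying its antecedent. To use this analysis in automated causal reasoning, one must say what the worlds are and how closeness is computed. Aguilera-Ventura et al. [1] give a concrete answer. A world is a valuation together with a base of causal laws, and a world is closer when it gives up fewer laws and changes fewer facts.

This semantics has a canonical model, the *universal model*, which contains every state. The analysis of actual cause in [1] takes place there. The PSPACE procedure of [1], however, needs a finite list of all the laws that a counterfactual world may have. Its authors show how to compute such a list for unnested formulas, and they conjecture that the general problem lies in a higher complexity class [1, Section 5].

We determine the degree of that problem exactly, and we examine three natural restrictions of it.

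| Possible states | Model checking | Reference |
|---|---|---|
| Laws from a finite input list | PSPACE-complete | [1] |
| Finite states over a finite input vocabulary | Equivalent to Presburger arithmetic | Theorem 11 |
| All finite acyclic equational bases | Undecidable at depth 12 | Theorem 10 |
| All finite bases | Equivalent to true first-order arithmetic | Theorem 9 |
| All states | Equivalent to true second-order arithmetic | Theorem 9 |

The equivalences allow unrestricted nesting. The first is under polynomial-time reductions and the other two are under many-one reductions.

The last three rows already hold for Lewis' own language, with atoms, Boolean connectives and one conditional. Hence the propositional conditional logic of the universal model has no effective axiomatization. This does not settle the logic of the class of all contexts, which [1] also considers.

Two obstacles stand in the way of the proof. A formula mentions only finitely many atoms, so it cannot address an unbounded structure directly. Moreover, the similarity relation does not penalize new laws, so each conditional may add laws that corrupt the structure being examined. We overcome both by using conditionals to quantify over valuations of the atoms that the formula does *not* mention, in a way that additional laws cannot disturb.

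Section 2 reviews earlier work and Section 3 recalls the framework. Section 4 builds the quantifiers, and Section 5 states the three theorems. The proofs are collected in the appendices.

## 2 Related Work

The closest work is [1], from which we take the semantics and the question. We do not use its characterization of actual cause. That characterization needs a proviso against backtracking: at the state $(\{p\leftrightarrow u,\ q\leftrightarrow p\},\{u,p,q\})$, the formula of [1, Theorem 12] makes $q$ a cause of $p$.

The standard propositional conditional logics are decidable [6], as are Halpern's logics of interventions over finite signatures [9]. Eiter and Gottlob [4] study nested counterfactuals over a propositional knowledge base. They prove PSPACE-completeness for nesting in consequents with negation, and they identify nesting in antecedents as a further source of hardness. Their revision steps do not add arbitrary new formulas to the base.

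Universal contexts also occur in Lorini's semantics of belief bases [14]. For the basic epistemic language, the universal context has the same validities as Kripke models. Theorem 9 shows that no such agreement with a standard system is possible for counterfactuals.

Kocurek, Walsh and Weiss [11] interpret arithmetic in Stalnaker's conditional logic with first-order quantifiers. Propositional quantifiers are also known to make modal and intuitionistic logics unaxiomatizable [5, 12]. Our language has neither kind of quantifier.

Three ingredients of our proofs have precedents. Storing information by irreversible extensions resembles the "buttons" of Hamkins and Löwe [10]. Interpreting arithmetic by counting the pieces of a region goes back to Grzegorczyk [7]. Storing a set together with its complement is folklore.

## 3 Formal Framework

### 3.1 Semantics

Let $\mathbb P$ be a countably infinite set of atoms. A *law* is a propositional formula over $\mathbb P$, and a *valuation* is a subset of $\mathbb P$. We write $\mathbb P(C)$ for the atoms occurring in a set $C$ of laws. The *restriction* of $C$ to a valuation $W$ is
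$$C|_W=\{\omega\in C: W\models\omega\}.$$
Restrictions commute, and $C|_{W,W'}$ abbreviates $(C|_W)|_{W'}$.

**Definition 1 (State and context).** A *state* is a pair $S=(C,V)$ of a set of laws $C$, its *base*, and a valuation $V\models C$. It is *finite* if $C$ and $V$ are finite. A *context* is a set of states.

We use the following contexts.

- $\mathbf S$ contains all states.
- $\mathbf S_{\rm fin}$ contains the states with finite base.
- $\mathbf S_{\rm Eq}$ contains the states whose base is a finite set of equations $p\leftrightarrow\omega$, where the *head* $p$ does not occur in $\omega$ and no two equations have the same head.
- $\mathbf S_{\rm DAG}$ contains the states of $\mathbf S_{\rm Eq}$ whose causal graph is acyclic. This graph has an edge from each atom of $\omega$ to $p$, for each equation $p\leftrightarrow\omega$.
- For finite $\Pi\subseteq\mathbb P$, $\mathbf S_\Pi$ contains the finite states with $\mathbb P(C)\cup V\subseteq\Pi$. In this context, all valuations and formulas are taken over $\Pi$.

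From now on $U$ denotes one of these contexts. Each has the following closure property: if $(C,V)\in U$, $D\subseteq C$ and $W\models D$, then $(D,W)\in U$.

**Definition 2 (Similarity).** The *loss* of $(D,W)$ relative to $S=(C,V)$ is the pair $(C\setminus D,\ V\Delta W)$, where $\Delta$ is symmetric difference. Losses are compared by componentwise inclusion. A state is *closer* to $S$ than another if its loss is strictly smaller.

This restates [1, Definition 3].

### 3.2 Language

The language $\mathcal L$ is given by
$$\varphi::=p\mid\top\mid\triangle\omega\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\mathrel{\Box\!\!\to}\varphi ,$$
where $\omega$ is a law. We put $\varphi\mathrel{\Diamond\!\!\to}\psi=\neg(\varphi\mathrel{\Box\!\!\to}\neg\psi)$. The *depth* of a formula is its nesting depth of conditionals. A formula is *pure* if it does not contain $\triangle$.

**Definition 3 (Satisfaction).** Let $S=(C,V)\in U$. Then $(S,U)\models p$ iff $p\in V$, and $(S,U)\models\triangle\omega$ iff $\omega\in C$. The Boolean clauses are standard. A $\varphi$-state of $U$ is *closest* to $S$ if no $\varphi$-state of $U$ is closer. Finally, $(S,U)\models\varphi\mathrel{\Box\!\!\to}\psi$ iff every closest $\varphi$-state satisfies $\psi$.

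We omit $U$ when it is clear.

### 3.3 Some Properties

A state $S=(C,V)$ induces a partial order on valuations:
$$W\le_S W'\quad\text{iff}\quad V\Delta W\subseteq V\Delta W'\ \text{ and }\ C|_{W'}\subseteq C|_W .$$
An *extension* of $S$ is a state $(D,V)\in U$ with $D\supseteq C$. We abbreviate $\top\mathrel{\Box\!\!\to}\varphi$ by $[+]\varphi$, and its dual by $\langle+\rangle\varphi$.

**Proposition 4.** *Let $S=(C,V)\in U$ and let $\alpha$ be propositional.*

*(a) The closest $\alpha$-states are the states $(D,W)\in U$ such that $W$ is a $\le_S$-minimal model of $\alpha$ and $D\supseteq C|_W$.*

*(b) For every model $W'$ of $\alpha$ there is a $\le_S$-minimal model $W\le_S W'$.*

*(c) $S\models[+]\varphi$ iff every extension of $S$ satisfies $\varphi$.*

Thus $[+]$ quantifies over sets of laws. It behaves as a quantifier over a structure if values can be stored in the base and survive later extensions. We call the place where a value is stored a *register*.

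**Lemma 5 (Registers).** *Fix $U$ and $V$, and identify a base $C$ with the state $(C,V)\in U$. Let $\chi=Q_1v_1\cdots Q_kv_k\,\mu$ be a prenex sentence about a possibly many-sorted structure $\mathfrak A$. Let $G_0,\dots,G_k,\mu^*\in\mathcal L$. Suppose that each $C\models G_i$ determines an assignment $\mathrm{val}_i(C)$ to $v_1,\dots,v_i$, and that:*

*(i) if $C\models G_{i-1}$, then, as $D$ ranges over the extensions of $C$ satisfying $G_i$, $\mathrm{val}_i(D)$ ranges over exactly the assignments extending $\mathrm{val}_{i-1}(C)$;*

*(ii) if $C\models G_k$, then $C\models\mu^*$ iff $\mathfrak A\models\mu[\mathrm{val}_k(C)]$.*

*Obtain $\chi^*$ by replacing $\mu$ with $\mu^*$, each $\exists v_i$ with $\langle+\rangle(G_i\wedge\cdots)$, and each $\forall v_i$ with $[+](G_i\to\cdots)$. Then every $C\models G_0$ satisfies $\chi^*$ iff $\mathfrak A\models\chi$.*

## 4 Quantifying over Unmentioned Atoms

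In this section $U$ is one of $\mathbf S,\mathbf S_{\rm fin},\mathbf S_{\rm Eq},\mathbf S_{\rm DAG}$. We first define an auxiliary language of tests on bases, and then translate it into pure formulas.

### 4.1 Tests

Fix a finite set $\Sigma$ of *control atoms*. It contains three atoms $o,r,g$, some *selectors* $x,y,\dots$, some *flags* $s,t,\dots$, and possibly further atoms, all distinct. Atoms outside $\Sigma$ are *hidden*. The set $H$ of valuations of the hidden atoms is a Cantor space.

For $a\in\Sigma\setminus\{r\}$ and $h\in H$, write $ah$ for $\{a\}\cup h$ and $arh$ for $\{a,r\}\cup h$. Let $\hat a$ and $\widehat{ar}$ be the conjunctions of control literals that define the valuations of these two forms.

**Definition 6 (Passing).** Let $t$ be a flag or $g$. A set of laws $C$ *passes $t$ at* $c\in H$ if for every $h\in H$ there is $h'\in H$ with
$$c\Delta h'\subseteq c\Delta h\quad\text{and}\quad C|_{trh}\subseteq C|_{th'} .$$

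**Definition 7 (Tests).** *Tests* are built from flags using $\wedge$, $\vee$, $\forall x$ and $\exists x$, where $x$ is a selector. No selector is quantified within the scope of a quantifier on the same selector. The relation $C\Vdash\tau$, read "$C$ forces $\tau$", treats $\wedge$ and $\vee$ classically, and:

- $C\Vdash t$ iff, for some $c\in H$, the set $C|_{oc}$ passes both $t$ and $g$ at $c$;
- $C\Vdash\forall x\,\tau$ iff $C|_{xh}\Vdash\tau$ for all $h\in H$;
- $C\Vdash\exists x\,\tau$ iff $C|_{xh}\Vdash\tau$ for some $h\in H$.

The atom $g$ matters only for Theorem 10.

**Example.** Let $\alpha,\beta$ be formulas over hidden atoms, and let $C$ consist of the single law
$$\neg\hat t\wedge(\hat x\to\alpha)\wedge(\hat y\to\beta).\tag{1}$$
This law is true at every $oc$ and every $trh$, and false at every $th$. So $C\not\Vdash t$, while $\emptyset\Vdash t$. It follows that $C|_{xh,yk}\not\Vdash t$ exactly when $h\models\alpha$ and $k\models\beta$. One law thus stores a rectangle in $H\times H$, and tests can inspect the rectangle without naming its atoms.

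### 4.2 Reduction to Counterfactuals

Put $\theta_t=(\hat t\vee\widehat{tr})\mathrel{\Box\!\!\to}\hat t$. The translation $\tau\mapsto\tau^\circ$ commutes with $\wedge$ and $\vee$, and
$$
\begin{aligned}
t^\circ&=\langle+\rangle\big(\hat o\mathrel{\Diamond\!\!\to}(\theta_t\wedge\theta_g)\big),\\
(\exists x\,\tau)^\circ&=\langle+\rangle(\hat x\mathrel{\Diamond\!\!\to}\tau^\circ),\\
(\forall x\,\tau)^\circ&=(\hat x\vee\tau^\circ)\mathrel{\Box\!\!\to}\neg\hat x .
\end{aligned}
$$

**Lemma 8.** *Let $(C,V)\in U$ and let $\tau$ be a test.*

*(a) If $(C,V)\models\tau^\circ$, then $C\Vdash\tau$.*

*(b) The converse holds if $V$ contains neither $o$ nor any selector quantified in $\tau$.*

The idea is that tests are preserved when laws are removed, so unwanted new laws never make a test succeed. For $\exists x$, we add harmless laws that make the chosen valuation closest, and then move to it. The dual construction would fail for $\forall x$, because it would also range over harmful additions. Instead, the translation says that every $\hat x$-state is beaten by a closer state satisfying the test. That state retains at least the same laws, which is all we need.

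## 5 Model Checking

### 5.1 The Universal Model and Finite Bases

*True first-order arithmetic* is the first-order theory of $(\mathbb N,+,\times)$. *True second-order arithmetic* also allows quantifiers over all subsets of $\mathbb N$.

**Theorem 9.** *Let $U$ be $\mathbf S$ or $\mathbf S_{\rm fin}$, and let $S$ be any finite state. Consider the set of formulas true at $(S,U)$ and the set of formulas true at all states of $U$.*

*(a) For $U=\mathbf S$, both are many-one equivalent to true second-order arithmetic.*

*(b) For $U=\mathbf S_{\rm fin}$, both are many-one equivalent to true first-order arithmetic.*

*The same holds if only pure formulas are considered.*

In the proof, each flag stores an open subset of $H\times H$, which can only grow under extension. Two disjoint open sets with dense union determine a regular open set, and this set cannot change as long as the two stay disjoint. A pair of flags is therefore a register. Lemma 5 then gives quantification over regular open sets, in which we interpret arithmetic.

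### 5.2 Equational States

The laws used for Theorem 9 need not be structural equations. Admitting only acyclic causal models does not restore decidability, even at bounded depth.

**Theorem 10.** *Let $U$ be any of $\mathbf S_{\rm DAG},\mathbf S_{\rm Eq},\mathbf S_{\rm fin},\mathbf S$. It is undecidable whether a given pure formula of depth at most 12 holds at $((\emptyset,\emptyset),U)$.*

We associate one formula with each domino system. If the formula is true, the system has a tiling. If the system has a periodic tiling, an acyclic system of equations makes the formula true.

### 5.3 Finite Vocabularies

Decidability returns when the atoms are listed in advance, even if the laws are not.

> **Finite-vocabulary model checking.**
> Input: a finite $\Pi\subseteq\mathbb P$, a state $S\in\mathbf S_\Pi$, and a formula $\varphi\in\mathcal L$ over $\Pi$.
> Question: does $(S,\mathbf S_\Pi)\models\varphi$ hold?

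**Theorem 11.** *Finite-vocabulary model checking is complete, under polynomial-time many-one reductions, for alternating time $2^{2^{n^{O(1)}}}$ with $n^{O(1)}$ alternations.*

Berman [2] proved that Presburger arithmetic is complete for this class. His formulation has linearly many alternations, and padding removes the difference. The two problems are therefore polynomial-time equivalent. Unlike our other lower bounds, this one uses $\triangle$.

## 6 Conclusion

The cost of reasoning with nested counterfactuals over causal bases depends on which laws a counterfactual world may acquire. With a finite list of laws it is that of QBF [1]. With a finite vocabulary, finite bases, or no restriction, it is that of Presburger, first-order, or second-order arithmetic respectively. In particular, the reduction in [1] from the universal model to a finite list of laws has no computable extension to all nested formulas.

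Several questions remain open. We do not know the exact degree for $\mathbf S_{\rm Eq}$ and $\mathbf S_{\rm DAG}$, or the least depth at which undecidability appears. We also do not know whether the fragment with propositional antecedents is decidable in $\mathbf S$. Finally, our results leave open the axiomatization of validity over arbitrary contexts.

# Appendices

## A Proofs of Proposition 4 and Lemma 5

*Proof of Proposition 4.* Among the states with valuation $W$, the least possible loss is $(C\setminus C|_W,\ V\Delta W)$. It is attained exactly when the base includes $C|_W$, and $(C|_W,W)$ belongs to $U$. These least losses are ordered by $\le_S$. This proves (a), and (c) is the case $\alpha=\top$.

For (b), note that for each $W'$ the set $\{W: W\models\alpha,\ W\le_S W'\}$ is the set of models of a set of propositional formulas. It is therefore closed in the compact space of valuations. So every chain of models of $\alpha$ has a lower bound satisfying $\alpha$, and Zorn's lemma applies. ∎

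*Proof of Lemma 5.* We claim that each $C\models G_i$ satisfies the translation of $Q_{i+1}v_{i+1}\cdots Q_kv_k\,\mu$ iff this formula holds in $\mathfrak A$ under $\mathrm{val}_i(C)$. For $i=k$ this is (ii). The step from $i$ to $i-1$ follows from (i) and Proposition 4(c). ∎

## B Reduction to Counterfactuals

### B.1 Some Preliminaries

Let $t$ be a flag or $g$. A set of laws $J$ is *$t$-idle for $C$* if there is a set $Z$ of hidden atoms, disjoint from $\mathbb P(C)$, with the following property: each member of $J$ has the same value at $th$ and $trh$, and this value depends only on $h\cap Z$. We call $J$ *idle for $C$* if this holds for $g$ and for every flag. Both notions are preserved when $J$ and $C$ are replaced by subsets.

**Lemma 12.**

1. *A state $(C,oc)\in U$ satisfies $\theta_t$ iff $C$ passes $t$ at $c$.*
2. *(Heredity.) If $C$ passes $t$ at $c$, so does every subset of $C$. If $C\Vdash\tau$, then every subset of $C$ forces $\tau$.*
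3. *Whether $C$ passes $t$ at $c$ depends on $c$ only through $c\cap\mathbb P(C)$.*
4. *If $J$ is $t$-idle for $C$, then $C\cup J$ passes $t$ at $c$ iff $C$ does. If $J$ is idle for $C$, then $C\cup J$ and $C$ force the same tests.*
5. *If a law of $C$ is true at $trc$ and false at $tc$, then $C$ does not pass $t$ at $c$.*
6. *If every finite subset of $C$ forces the flag $t$, then $C\Vdash t$.*

*Proof.* (1) Let $S=(C,oc)$. Passing says that for each $trh$ there is some $th'\le_S trh$. By Proposition 4(b), this holds iff every minimal model of $\hat t\vee\widehat{tr}$ satisfies $\hat t$. Now apply Proposition 4(a).

(2) The witnesses $h'$ for $C$ also work for its subsets. The claim about tests follows by induction.

(3) Given $h$ and a witness $h'$, change $h'$ to agree with $h$ outside $\mathbb P(C)$. The result is a witness for every $c'$ that agrees with $c$ on $\mathbb P(C)$.

(4) Given $h$ and a witness $h'$ for $C$, change $h'$ to agree with $h$ on $Z$. The result is a witness for $C\cup J$. The converse is heredity, and the claim about tests follows by induction.

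(5) For $h=c$, the only candidate is $h'=c$, and it fails.

(6) For finite $F\subseteq C$, let $K_F$ be the set of $c$ at which $F|_{oc}$ passes $t$ and $g$. These sets are nonempty, and they are closed by (3). By (2), $K_{F\cup F'}\subseteq K_F\cap K_{F'}$. Compactness gives a point $c$ in all of them.

Fix $h$. For each $F$, the set of $h'$ with $c\Delta h'\subseteq c\Delta h$ and $th'\models F|_{oc,trh}$ is closed and nonempty, and it decreases as $F$ grows. A point common to all these sets is a witness for $C|_{oc}$. So $C|_{oc}$ passes $t$ at $c$. The same argument applies to $g$. ∎

**Lemma 13.** *Let $a$ be $o$ or a selector, let $(C,V)\in U$ with $a\notin V$, and let $h\in H$. There are a set $J$ idle for $C$ and a point $h^*\in H$ agreeing with $h$ on $\mathbb P(C)$ such that $(C\cup J,V)\in U$ and $(C|_{ah}\cup J,\ ah^*)$ is a closest $\hat a$-state to $(C\cup J,V)$.*

*Proof.* By Proposition 4(a), the last claim holds if $ah^*$ satisfies $J$ and is a minimal model of $\hat a$ relative to $(C\cup J,V)$.

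If $U=\mathbf S$, take $h^*=h$, and let $J$ consist of the laws $\hat a\to\ell$ for all hidden literals $\ell$ true at $h$. These laws hold wherever $\hat a$ fails, so $J$ is idle and true at $V$. The valuation $ah$ is the only model of $\hat a$ satisfying $J$, hence it is minimal.

In the other contexts $C$ is finite. Let $h^*$ agree with $h$ on the hidden atoms of $C$, and with $V$ on the other hidden atoms. Let $\lambda$ be the conjunction of the hidden literals over $\mathbb P(C)$ that are true at $h$, and put $\delta=\hat a\wedge\neg\lambda$. Choose a hidden atom $z\notin\mathbb P(C)$. Put $J=\{z\leftrightarrow\delta\}$ if $z\notin V$, and $J=\{z\leftrightarrow\neg\delta\}$ if $z\in V$.

Then $J$ is true at $V$ and at $ah^*$, and it is idle with $Z=\{z\}$. The atom $z$ is a new sink of the causal graph, so $(C\cup J,V)\in U$. A model of $\hat a$ below $ah^*$ agrees with $V$ on the hidden atoms outside $\mathbb P(C)$, including $z$. It also satisfies $J$, hence $\lambda$. So it equals $ah^*$. ∎

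### B.2 Proof of Lemma 8

We prove (a) and (b) together by induction on $\tau$. The cases of $\wedge$ and $\vee$ are immediate. Put $S=(C,V)$.

*Flags.* Suppose $S\models t^\circ$. By Proposition 4, some state $(D,oc)$ with $D\supseteq C|_{oc}$ satisfies $\theta_t\wedge\theta_g$. Lemma 12(1,2) gives $C\Vdash t$.

Conversely, let $c$ witness $C\Vdash t$, and apply Lemma 13 to $o$ and $c$. The state $(C|_{oc}\cup J,\ oc^*)$ satisfies $\theta_t\wedge\theta_g$ by Lemma 12(1,3,4). Hence $S\models t^\circ$.

*Existential quantifier.* Suppose $S\models(\exists x\,\tau)^\circ$. Then some state $(D,xh)$ with $D\supseteq C|_{xh}$ satisfies $\tau^\circ$. By induction $D\Vdash\tau$, and by heredity $C|_{xh}\Vdash\tau$.

Conversely, suppose $C|_{xh}\Vdash\tau$, and apply Lemma 13 to $x$ and $h$. By Lemma 12(4), $C|_{xh}\cup J\Vdash\tau$. The valuation $xh^*$ contains neither $o$ nor a selector quantified in $\tau$. By induction $(C|_{xh}\cup J,\ xh^*)\models\tau^\circ$, so $S\models(\exists x\,\tau)^\circ$.

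*Universal quantifier.* Suppose $S\models(\hat x\vee\tau^\circ)\mathrel{\Box\!\!\to}\neg\hat x$, and let $h\in H$. Choose a minimal model $W\le_S xh$ of $\hat x$. The state $(C|_W,W)$ satisfies the antecedent but not the consequent. So some closer state $(D,W')$ satisfies the antecedent. Since $(C|_W,W)$ is a closest $\hat x$-state, $(D,W')$ must satisfy $\tau^\circ$. By induction $D\Vdash\tau$. As $D\supseteq C|_W\supseteq C|_{xh}$, heredity gives $C|_{xh}\Vdash\tau$.

Conversely, suppose $C\Vdash\forall x\,\tau$, and let $(D,xh)$ be any $\hat x$-state. By induction the state $(C|_{xh},V)$ satisfies $\tau^\circ$. It is closer to $S$ than $(D,xh)$, because $C\cap D\subseteq C|_{xh}$ and $x\notin V$. So no $\hat x$-state is closest among the states satisfying the antecedent. ∎

## C Proof of Theorem 9

### C.1 Upper Bounds

A state is coded by two sets of natural numbers. Being a state and being closer are arithmetical conditions on the codes. Definition 3 therefore translates each formula effectively into second-order arithmetic. This gives the upper bounds in (a).

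For (b), fix $\varphi$ and a set $Z$ of atoms not occurring in it. Define an involution $\sigma$ on laws as follows. In every maximal block $\neg^kp$ with $p\in Z$, add a negation if $k$ is even and remove one if $k$ is odd. Then $V\models\omega$ iff $V\Delta Z\models\sigma\omega$, and $\sigma$ fixes every law without atoms in $Z$.

The map $(C,V)\mapsto(\sigma C,V\Delta Z)$ is a bijection of $\mathbf S_{\rm fin}$. It preserves comparative closeness and the atomic subformulas of $\varphi$, hence all subformulas of $\varphi$. It follows that their truth at $(C,V)$ does not depend on the values of atoms occurring in neither $C$ nor $\varphi$.

Consequently, for the antecedents in $\varphi$, every closest state to a finite state is finite. Otherwise, resetting those irrelevant atoms would give a closer state. Also, seen from a finite state, any state of $\mathbf S_{\rm fin}$ that is closer than a finite one is itself finite. So all quantifiers, including the one over all states, may be restricted to finite states. These are coded by natural numbers, which gives a translation into first-order arithmetic.

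### C.2 Quantifying over Regions

Let $\mathbb B$ be the algebra of regular open subsets of $H^2$ if $U=\mathbf S$, and the algebra of clopen subsets if $U=\mathbf S_{\rm fin}$. In both algebras, meet is intersection. Put
$$\mathfrak B=(\mathbb B,\subseteq,\mathrm{Row},\mathrm{Col}),$$
where Row holds of the members of the form $A\times H$, and Col of those of the form $H\times B$. Up to isomorphism, $\mathfrak B$ does not depend on $\Sigma$. We reduce its first-order theory to our problems.

Use two selectors $x,y$, and fix a valuation $V$ disjoint from $\Sigma$. By Lemma 8, every test $\tau$ is equivalent to $\tau^\circ$ at states with valuation $V$. For each flag $t$ put
$$N_t(C)=\{(h,k)\in H^2: C|_{xh,yk}\not\Vdash t\}.$$

**Lemma 14.** *The set $N_t(C)$ is open, is clopen if $C$ is finite, and grows with $C$. Let $O\subseteq H^2$ be open, and clopen if $U=\mathbf S_{\rm fin}$. Then every $(C,V)\in U$ has an extension $(D,V)$ with $N_t(D)=N_t(C)\cup O$ and $N_{t'}(D)=N_{t'}(C)$ for all other flags $t'$.*

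*Proof.* Monotonicity is heredity. If $(h,k)\in N_t(C)$, then by Lemma 12(6) some finite $F\subseteq C|_{xh,yk}$ does not force $t$. The set $F$ is retained by every pair agreeing with $(h,k)$ on $\mathbb P(F)$, so $N_t(C)$ is open. If $C$ is finite, membership in $N_t(C)$ depends on finitely many atoms.

Write $O$ as a union of clopen rectangles, using finitely many if $O$ is clopen. For each rectangle add the corresponding law (1), which is true at $V$. The new laws are $t'$-idle for $t'=g$ and for every flag $t'\ne t$, so the other sets do not change.

If $(h,k)\notin O$, no new law survives restriction to $xh,yk$. If $(h,k)\in O$, one survives. It also survives restriction to any $oc$, so $t$ is not forced, by Lemma 12(5). ∎

Let $\chi$ be a prenex sentence about $\mathfrak B$ with variables $v_1,\dots,v_k$. Register $i$ consists of two flags $t_i^+,t_i^-$, and we write $N_i^\pm$ for their sets. There is one spare flag $s$.

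A flag is *blank* if its set is empty. Register $i$ is *filled* if $N_i^+$ and $N_i^-$ are disjoint and have dense union. Its *value* is then
$$X_i=\operatorname{int}\operatorname{cl}N_i^+=H^2\setminus\operatorname{cl}N_i^-\in\mathbb B .$$

Values are stable in the following sense. If $O^+\supseteq N_i^+$ and $O^-\supseteq N_i^-$ are disjoint open sets, then $N_i^+\subseteq O^+\subseteq X_i$. Therefore
$$\operatorname{int}\operatorname{cl}O^+=X_i.\tag{2}$$

*Expressing these conditions.* The test $\forall x\forall y\,t$ says that $t$ is blank. The test $\forall x\forall y\,(t\vee t')$ says that $N_t\cap N_{t'}=\emptyset$. When $s$ is blank, density of $N_i^+\cup N_i^-$ is expressed by
$$[+]\Big(\big(\forall x\forall y\,(s\vee(t_i^+\wedge t_i^-))\big)^\circ\to(\forall x\forall y\,s)^\circ\Big).$$
This formula says that, in every extension, $N_s$ is empty if it avoids $N_i^+\cup N_i^-$. If the union is dense, it stays dense in extensions, and the formula holds because $N_s$ is open. If the union is not dense, Lemma 14 lets us make $N_s$ a nonempty clopen set avoiding it.

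Let $G_i$ say that registers $1,\dots,i$ are filled and that all other flags are blank. Condition (i) of Lemma 5 holds. Indeed, old values persist by (2). Any $X\in\mathbb B$ can be stored in a blank register by using Lemma 14 to set $N_i^+=X$ and $N_i^-=H^2\setminus\operatorname{cl}X$.

*Atomic formulas.* For filled registers, $X_i\subseteq X_j$ iff $N_i^+\cap N_j^-=\emptyset$, and we have just expressed this.

The test $\forall x(\forall y\,t_i^+\vee\forall y\,t_i^-)$ says that the first projections $A^+$ and $A^-$ of $N_i^+$ and $N_i^-$ are disjoint. This holds if $X_i$ is a row, since $N_i^+\subseteq X_i$ and $N_i^-\cap X_i=\emptyset$. Conversely, if the projections are disjoint, then (2) with $O^\pm=A^\pm\times H$ gives $X_i=(\operatorname{int}\operatorname{cl}A^+)\times H$. So the test expresses $\mathrm{Row}(X_i)$. Exchanging $x$ and $y$ expresses $\mathrm{Col}(X_i)$. This gives condition (ii).

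Lemma 5 now yields a pure formula $\chi^*$. Given a finite state $S=(C,V)$, choose $\Sigma$ disjoint from $\mathbb P(C)\cup V$. Every subset of $C$ passes $g$ and every flag, with $h'=h$, so $S\models G_0$. Hence the following are equivalent:

- $\mathfrak B\models\chi$;
- $(S,U)\models\chi^*$;
- $(G_0\wedge\bigwedge_{a\in\Sigma}\neg a)\to\chi^*$ is true at all states of $U$.

### C.3 Arithmetic in $\mathfrak B$

A *block* of $M\in\mathbb B$ is a pair $(A,B)$ of nonempty sets such that $A\times H$ and $H\times B$ belong to $\mathbb B$ and
$$M\cap(A\times H)=M\cap(H\times B)=A\times B .$$
When a block is represented by its row and its column, this is a first-order condition in $\mathfrak B$. Let $I(M)$ be the set of blocks of $M$.

In a block, $B$ is the section of $M$ at any point of $A$, and $A$ is the section of $M$ at any point of $B$. Distinct blocks therefore have disjoint first components and disjoint second components. These components are open, so $I(M)$ is countable. If $M$ is clopen, it has finitely many sections, so $I(M)$ is finite.

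All these cardinalities occur. Enumerate the hidden atoms, and let $A_i$ be the clopen set of valuations whose first true atom is the $i$-th. For $\kappa\le\aleph_0$ put $M=\bigcup_{i<\kappa}A_i\times A_i$. For finite $\kappa$ this set is clopen. For infinite $\kappa$ its closure adds only the point $(\emptyset,\emptyset)$, which is not interior to the closure, so $M$ is regular open. In both cases its blocks are exactly the pairs $(A_i,A_i)$ with $i<\kappa$.

Given $M$ and $M'$, each $X\in\mathbb B$ codes the relation
$$\{((A,B),(A',B'))\in I(M)\times I(M') : A\times B'\subseteq X\}.$$
The rectangles $A\times B'$ are nonempty, open and pairwise disjoint. The join of any family of them exists in $\mathbb B$ and is disjoint from the remaining ones. So *every* relation between $I(M)$ and $I(M')$ is coded.

First-order formulas of $\mathfrak B$ can thus quantify over the sets $I(M)$, their elements, and all binary relations between them. Subsets are coded as diagonals of relations. This is enough to express cardinal arithmetic:

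- $|I|=|J|$ iff there is a bijection between them;
- $|K|=|I|+|J|$ iff there are injections of $I$ and $J$ into $K$ with complementary ranges;
- $|K|=|I|\cdot|J|$ iff there are maps $K\to I$ and $K\to J$ that jointly take every pair of values exactly once.

In the clopen case, let $M$ stand for the number $|I(M)|$. This interprets $(\mathbb N,+,\times)$ and proves (b).

In the regular open case, quantify over $M$ and over a well-order of $I(M)$ isomorphic to $(\mathbb N,<)$. This condition is expressible because all subsets are available. Let the elements stand for numbers, define $+$ and $\times$ through the cardinalities of initial segments, and let set variables range over all subsets of $I(M)$. This interprets true second-order arithmetic and proves (a). ∎

## D Proof of Theorem 10

A *domino system* is a finite set $\mathcal D$ with relations $\mathrm{Hor},\mathrm{Ver}\subseteq\mathcal D^2$. A *tiling* is a map $f:\mathbb N^2\to\mathcal D$ such that $(f(m,n),f(m+1,n))\in\mathrm{Hor}$ and $(f(m,n),f(m,n+1))\in\mathrm{Ver}$ for all $m,n$. It is *periodic* if it factors through $\mathbb Z_p^2$ for some $p\ge1$.

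We use the theorem of Gurevich and Koryakov [8] (see also [3, Section 3.1]): no decidable set contains all systems with a periodic tiling and excludes all systems without a tiling.

### D.1 The Formula

Use selectors $x_0,x_1,y_0,y_1$, and put $\bar x_i=x_{1-i}$ and $\bar y_j=y_{1-j}$. For each selector $v$ use flags $\mathit{in}_v$, $\mathit{out}_v$ and $\mathit{next}_v$. For $d\in\mathcal D$ and $i,j\in\{0,1\}$ use a flag $d_{i,j}$. Include nine further atoms in $\Sigma$.

Let $\tau^+$ be the conjunction, over all $v,i,j$, of the tests

- (T1) $\exists v\,\mathit{in}_v$,
- (T2) $\forall v\,(\mathit{in}_v\vee\mathit{out}_v)$,
- (T3) $\forall v\,\big(\mathit{out}_v\vee\exists\bar v\,(\mathit{in}_{\bar v}\wedge\mathit{next}_v)\big)$,
- (T4) $\forall x_i\forall y_j\,\big(\mathit{out}_{x_i}\vee\mathit{out}_{y_j}\vee\bigvee_{d}d_{i,j}\big)$.

Let $\mathit{bad}$ be the disjunction of all tests

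- $\mathit{out}_v$,
- $\mathit{next}_{x_i}\wedge d_{i,j}\wedge d'_{1-i,j}$ with $(d,d')\notin\mathrm{Hor}$,
- $\mathit{next}_{y_j}\wedge d_{i,j}\wedge d'_{i,1-j}$ with $(d,d')\notin\mathrm{Ver}$.

Put
$$\tau^-=\exists x_0\exists x_1\exists y_0\exists y_1\Big(\mathit{bad}\wedge\bigwedge_v\mathit{in}_v\Big),\qquad \Phi=\langle+\rangle\big((\tau^+)^\circ\wedge\neg(\tau^-)^\circ\big).$$
The formula $\Phi$ is pure and has depth $1+4\cdot2+3=12$. By Lemma 8, it holds at $(\emptyset,\emptyset)$ iff some $(C,\emptyset)\in U$ has $C\Vdash\tau^+$ and $C\not\Vdash\tau^-$.

### D.2 From a Base to a Tiling

Let $C$ be such a base. We first observe:

> (∗) Let $D$ be obtained by restricting $C$ to one valuation $vh_v$ for each $v$ in some set of selectors. If $D\Vdash\mathit{in}_v$ for all these $v$, then $D\not\Vdash\mathit{bad}$.

Otherwise, restrict further to the witnesses of (T1) for the remaining selectors. By heredity this would show $C\Vdash\tau^-$.

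Call $h$ a *$v$-point* if $C|_{vh}\Vdash\mathit{in}_v$. Such points exist by (T1). If $h$ is a $v$-point, then (∗) and (T3) give $h'$ with
$$C|_{vh,\bar vh'}\Vdash\mathit{in}_{\bar v}\wedge\mathit{next}_v .$$
By heredity and (∗), this set does not force $\mathit{out}_{\bar v}$. Hence neither does its superset $C|_{\bar vh'}$. By (T2), $h'$ is a $\bar v$-point.

Iterating from an $x_0$-point and a $y_0$-point gives sequences $(h_m)$ and $(k_n)$. Given $m,n$, let $i,j$ be their parities. By (T4) and (∗), there is a domino $d$ such that $C|_{x_ih_m,\,y_jk_n}\Vdash d_{i,j}$. Let $f(m,n)$ be such a domino.

If $(f(m,n),f(m+1,n))\notin\mathrm{Hor}$, then by heredity the restriction of $C$ to $x_ih_m$, $\bar x_ih_{m+1}$ and $y_jk_n$ forces $\mathit{bad}$. This contradicts (∗). The vertical condition is symmetric, so $f$ is a tiling.

### D.3 From a Periodic Tiling to an Acyclic Base

Let $f:\mathbb Z_p^2\to\mathcal D$ be a periodic tiling. Choose a surjection $\nu:H\to\mathbb Z_p$ that depends on finitely many atoms, and let the formula $\nu_m$ define $\nu^{-1}(m)$. For $t$ a flag or $g$, a *$t$-equation* has the form
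$$e\leftrightarrow\big((t\wedge\neg r)\vee\eta\big).$$
The base $C$ consists of two groups of equations.

*First group.* For $t=\mathit{next}_v$, put $(u,u')=(v,\bar v)$ and $R_t=\{(m,m+1):m\in\mathbb Z_p\}$. For $t=d_{i,j}$, put $(u,u')=(x_i,y_j)$ and $R_t=f^{-1}(d)$. For each such $t$ and each $(m,n)\notin R_t$, include a $t$-equation with a fresh hidden head and
$$\eta=(u\wedge\neg\nu_m)\vee(u'\wedge\neg\nu_n).$$
Let $\zeta$ be the formula saying that all these heads are false.

*Second group.* Include one $g$-equation with $\eta=o\wedge\zeta$. For each selector $v$, include one $\mathit{in}_v$-equation with $\eta=v\wedge\zeta$ and one $\mathit{out}_v$-equation with $\eta=v\wedge\neg\zeta$. Their heads are the nine further control atoms.

Right-hand sides in the first group mention no head. Those in the second mention only heads of the first. Both sides of every equation are false at $\emptyset$. So $(C,\emptyset)\in\mathbf S_{\rm DAG}\subseteq U$.

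**Claim.** *If $D\subseteq C$ contains the $g$-equation and $t$ is a flag, then $D\Vdash t$ iff $D$ contains no $t$-equation.*

To see this, let $t'$ be a flag or $g$. Only $t'$-equations distinguish $t'h$ from $t'rh$, so a subset of $C$ without them passes $t'$ everywhere. By Lemma 12(5), a subset containing a $t'$-equation whose head is false at $oc$ does not pass $t'$ at $c$.

The $g$-equation is false at $oc$ iff $c\models\zeta$. Hence $D|_{oc}$ passes $g$ at $c$ iff $c\models\zeta$. For such $c$, all heads are false at $oc$ and all other equations are true there. The claim follows.

The $g$-equation survives every restriction to a valuation $vh$ with $v$ a selector. The claim therefore determines the flags forced after restricting $C$ at most once per selector:

- $\mathit{in}_v$ is forced iff we restricted to some $vh$ with $h\models\zeta$.
- $\mathit{out}_v$ is forced iff we restricted to some $vh$ with $h\not\models\zeta$.
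- Let $t$ be a flag of the first group, with selectors $u,u'$. Suppose all the valuations used satisfy $\zeta$, and that they include $uh$ and $u'k$. The $t$-equation for $(m,n)$ survives iff $(m,n)=(\nu(h),\nu(k))$. So $t$ is forced iff $(\nu(h),\nu(k))\in R_t$.

Since $\nu$ remains surjective on the models of $\zeta$, tests (T1)–(T4) hold. If all four flags $\mathit{in}_v$ are forced, then all four valuations satisfy $\zeta$, and $\mathit{bad}$ fails because $f$ is a tiling. Thus $C\Vdash\tau^+$ and $C\not\Vdash\tau^-$.

The systems for which $\Phi$ holds therefore include all those with a periodic tiling and exclude all those without a tiling. They form an undecidable set. ∎

## E Proof of Theorem 11

### E.1 Membership

Let $\Gamma$ be the set of laws occurring under $\triangle$ in $\varphi$. For each Boolean function over $\Pi$, choose a law outside $\Gamma$ that defines it, for instance a padded disjunctive normal form. Let $\Gamma'$ consist of $\Gamma$ and these representatives. Let $\rho$ fix $\Gamma$ and send every other law to its representative. Then $\rho$ maps $\mathbf S_\Pi$ onto the context $U'$ of those of its states whose base is included in $\Gamma'$.

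We show by induction that $(S,\mathbf S_\Pi)$ and $(\rho S,U')$ satisfy the same subformulas of $\varphi$. Only conditionals need an argument. Fix $S=(C,V)$, and for a state $T=(D,W)$ put
$$\widetilde T=\big(D\cup(C\cap\rho^{-1}\rho D),\ W\big).$$
Then $\rho\widetilde T=\rho T$, and the loss of $\widetilde T$ is included in that of $T$.

The laws lost by $\widetilde T$ form the set $C\cap\rho^{-1}(\rho C\setminus\rho D)$. The map $L\mapsto C\cap\rho^{-1}L$ is an order embedding on the subsets of $\rho C$. So $\widetilde T_1$ is closer to $S$ than $\widetilde T_2$ iff $\rho T_1$ is closer to $\rho S$ than $\rho T_2$. By induction, $T$, $\widetilde T$ and $\rho T$ agree on the antecedent and the consequent. Hence $\rho$ maps the closest antecedent states for $S$ onto those for $\rho S$, which completes the induction.

On inputs of size $n$, a state of $U'$ can be written down, checked and compared in time $2^{2^{O(n)}}$. A conditional says that every state falsifies the antecedent, satisfies the consequent, or is beaten by a closer state satisfying the antecedent. An alternating machine evaluates this recursively. Each branch follows a single path through $\varphi$, with a bounded number of alternations per step. This gives the upper bound.

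### E.2 Hardness

**A hard structure.** For $m\ge1$, a *word* is a map $u:\mathbb Z_{2^m}\to\{0,1\}$. Let $\mathfrak W_m$ have two sorts, words and sets of words, and the following relations:

- membership;
- for each satisfiable Boolean condition on at most four bits, the relation saying that the given words satisfy it at every position;
- the shift relation, $v(j+1)=u(j)$ for all $j$, applied to distinct variables;
- for each position $j_0$, written in binary, the relation $u(j_0)=1$.

Read words as binary numbers below $N=2^{2^m}$. The graph of addition is first-order definable. To define it, guess the words of incoming and outgoing carries, check them positionwise, link them by the shift relation, and require carry $0$ at position $0$. The numbers $1$ and $T=\sqrt N$ are definable, since each has a single nonzero bit.

A fixed number of sets codes a $T\times T$ table, with entry $(i,j)$ at the number $iT+j$. Neighbouring entries differ by $1$ or $T$. Corresponding entries of the first and last rows differ by $N-T$, the least number to which $T$ cannot be added. So the usual tableau conditions are first-order: a table describes one phase of an alternating computation, and it starts where the preceding table ends.

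Using one block of set quantifiers per phase, we obtain a sentence expressing acceptance for a machine that runs in time less than $T$. Its size is polynomial in $m$, the input length and the number of alternations. Deciding $\mathfrak W_m\models\chi$, with $m$ in unary and $\chi$ prenex, is therefore hard for our class. We reduce this problem to model checking by Lemma 5.

**Cells.** The vocabulary $\Pi$ consists of $m$ position atoms and the *tags* introduced below. The *cell* $(c,j)$ is the valuation in which $c$ is the only true tag and the position atoms spell $j$. Write $\mathbf 0$ and $\mathbf 1$ for the valuations $\emptyset$ and $\Pi$, and also for the conjunctions defining them. Neither is a cell.

Identify a base $C$ with the state $(C,\mathbf 0)$. A formula is *hereditary* if its truth at such states is preserved under removal of laws. Every formula $\langle+\rangle\psi$ is hereditary.

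A cell is *live* in $C$ if it satisfies $C|_{\mathbf 1}$. If $\alpha$ defines a set of cells, then by Proposition 4 the hereditary formula
$$\mathsf{Live}(\alpha)=(\alpha\vee\mathbf 1)\mathrel{\Box\!\!\to}\alpha$$
says that one of them is live.

**Quantifying over sub-bases.** For hereditary $\varphi,\psi$ put
$$\mathsf{Sub}(\varphi,\psi)=\big((\mathbf 1\wedge(\mathbf 0\mathrel{\Diamond\!\!\to}\varphi))\vee(\mathbf 0\wedge\psi)\big)\mathrel{\Box\!\!\to}\mathbf 0 .$$
We claim that $C\models\mathsf{Sub}(\varphi,\psi)$ iff every $D\subseteq C|_{\mathbf 1}$ that satisfies $\varphi$ also satisfies $\psi$. In particular, this formula is hereditary.

Note first that $(D,\mathbf 1)\models\mathbf 0\mathrel{\Diamond\!\!\to}\varphi$ iff $D|_{\mathbf 0}\models\varphi$. Suppose $C\models\mathsf{Sub}(\varphi,\psi)$, and let $D\subseteq C|_{\mathbf 1}$ satisfy $\varphi$. Then $(D,\mathbf 1)$ satisfies the antecedent. Losses are finite, so some closest antecedent state is at least as close. It has the form $(D',\mathbf 0)$ with $D'\supseteq D$ and $D'\models\psi$. Hence $D\models\psi$.

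Conversely, assume the condition on sub-bases, and let $(D,\mathbf 1)$ satisfy the antecedent. The set $C\cap D$ is included in both $D|_{\mathbf 0}$ and $C|_{\mathbf 1}$. It therefore satisfies $\varphi$, and hence $\psi$. So $(C\cap D,\mathbf 0)$ is a closer antecedent state. This proves the claim.

**Quantifying over positions.** Let $\beta$ be a positive Boolean combination of tags, with an offset $e_c\in\{0,1\}$ for each tag $c$ in it. Offsets are $0$ unless stated otherwise. Say that $\beta$ *holds at $j$* if it is true when each $c$ is read as "$(c,j+e_c)$ is live".

For $i<m$ and $b\in\{0,1\}$, choose a polynomial-size law $\pi_{ib}$, called a *pointer*. It is false exactly at the cells $(c,j+e_c)$ such that $c$ occurs in $\beta$ and the $i$-th bit of $j$ is not $b$. Let $P$ be the set of these pointers, and let $P_j$ contain those $\pi_{ib}$ for which $b$ is the $i$-th bit of $j$.

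Obtain $\beta'$ from $\beta$ by replacing each $c$ with $\mathsf{Live}$ applied to the set of all cells tagged $c$. Then $C\cup P_j\models\beta'$ iff $\beta$ holds at $j$ in $C$. Define the hereditary formulas
$$
\begin{aligned}
\mathsf{Ex}(\beta)&=\langle+\rangle\Big(\bigwedge_i(\triangle\pi_{i0}\vee\triangle\pi_{i1})\wedge\beta'\Big),\\
\mathsf{All}(\beta)&=\langle+\rangle\Big(\bigwedge_{\pi\in P}\triangle\pi\wedge\mathsf{Sub}\big(\textstyle\bigwedge_i\neg(\triangle\pi_{i0}\wedge\triangle\pi_{i1}),\ \beta'\big)\Big).
\end{aligned}
$$

Call a base *plain* if it contains none of the polynomially many pointers used anywhere in the reduction. This is expressible with $\triangle$, and subsets of plain bases are plain.

Since $\beta'$ is hereditary, $\mathsf{Ex}(\beta)$ says that $\beta$ holds at some position. Likewise, $C\models\mathsf{All}(\beta)$ iff $C\cup P$ satisfies the displayed $\mathsf{Sub}$ formula. If $C$ is plain, the sub-bases inspected by that formula are exactly the subsets of the sets $C|_{\mathbf 1}\cup P_j$. So on plain bases $\mathsf{All}(\beta)$ says that $\beta$ holds at every position.

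From now on bases are plain, and the laws we add are chosen syntactically distinct from all pointers.

**Word registers.** There are two *address* tags $a^0,a^1$. Each word variable $y$ has tags $y^0,y^1$, and so does one spare register $s$. Put $\mathsf{Two}_y=\mathsf{Ex}(y^0\wedge y^1)$. The register $y$ is *blank* if $\mathsf{All}(y^0\wedge y^1)$ holds. It is *filled* if
$$\mathsf{All}(y^0\vee y^1)\wedge\neg\mathsf{Sub}\big(\mathsf{All}(a^0\wedge a^1),\ \mathsf{Two}_y\big)$$
holds.

The second conjunct provides a set $D_y\subseteq C|_{\mathbf 1}$ in which all address cells are live and no position has two live $y$-cells. With the first conjunct, it follows that the live $y$-cells of $C$ are exactly the cells $(y^{u(j)},j)$ for a unique word $u$. This word is the *value* of $y$. Extensions only remove live cells, so the value persists in every extension in which $y$ is filled.

To fill a blank register with $u$, add one law that is false exactly at the cells $(y^{1-u(j)},j)$. This law alone serves as $D_y$.

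**Set registers.** Each set variable $X$ has two cells $X^+,X^-$, with tags of their own. For a word $u$ put $W_u=\{(a^{u(j)},j):j\in\mathbb Z_{2^m}\}$, and define
$$F_X^\pm(C)=\{u:\text{some }\omega\in C|_{\mathbf 1}\text{ is true throughout }W_u\text{ and false at }X^\pm\}.$$
These sets grow with $C$. The register is *blank* if both its cells are live, in which case both sets are empty. It is *filled* if $F_X^+$ and $F_X^-$ are complementary sets of words. Its *value* is then $F_X^+$, and this persists in every extension in which $X$ is filled.

To fill a blank register with a set $F$, add one law for each word $u$. This law is false exactly at the address cells outside $W_u$ and at one further cell, namely $X^+$ if $u\in F$ and $X^-$ otherwise. It is true throughout $W_v$ only for $v=u$, so the register receives the value $F$. Neither kind of filling changes the status or value of any other register.

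Suppose $y$ is filled with value $u$. We claim that $u\in F_X^\pm(C)$ iff $C$ satisfies
$$\mathsf{In}^\pm(y,X)=\neg\mathsf{Sub}\Big(\mathsf{All}\big((y^0\wedge a^0)\vee(y^1\wedge a^1)\big),\ \mathsf{Two}_y\vee\mathsf{Live}(X^\pm)\Big).$$
If $\omega$ witnesses $u\in F_X^\pm(C)$, then $D_y\cup\{\omega\}$ is a counterexample to the $\mathsf{Sub}$ formula. Conversely, let $D$ be a counterexample. Its live $y$-cells include those of $C$, and $\mathsf{Two}_y$ fails in $D$, so they are exactly those of $C$. Hence all of $W_u$ is live in $D$. Since $X^\pm$ is not live in $D$, some law of $D$ witnesses $u\in F_X^\pm(C)$.

It remains to express that a set register is filled. Disjointness of $F_X^+$ and $F_X^-$ is expressed by
$$\mathsf{Sub}\big(\mathsf{All}(a^0\vee a^1),\ \mathsf{Live}(X^+)\vee\mathsf{Live}(X^-)\big).$$
Indeed, a counterexample is precisely a subset of $C|_{\mathbf 1}$ that is true throughout some $W_u$ and contains a law false at $X^+$ and a law false at $X^-$.

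When $s$ is blank, the statement that every word lies in $F_X^+\cup F_X^-$ is expressed by
$$[+]\big((\text{plain}\wedge s\text{ filled})\to(\mathsf{In}^+(s,X)\vee\mathsf{In}^-(s,X))\big).$$
If every word lies in the union, this remains so in extensions, and the formula holds. If a word $u$ is missing, filling $s$ with $u$ leaves both sets unchanged and refutes the formula.

**The reduction.** Let $G_i$ say that the base is plain, that the registers of $v_1,\dots,v_i$ are filled, and that all other registers, including $s$, are blank. The persistence and filling arguments above give condition (i) of Lemma 5.

For condition (ii), translate the atomic relations as follows.

- Membership is $\mathsf{In}^+$.
- A positionwise condition is $\mathsf{All}$ applied to the disjunction, over the permitted tuples of bits, of the conjunctions of the corresponding tags.
- The shift relation between registers $y$ and $z$ is $\mathsf{All}((y^0\wedge z^0)\vee(y^1\wedge z^1))$, with offset $1$ on the tags of $z$.
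- The relation $y(j_0)=1$ is $\mathsf{Live}$ applied to the cell $(y^1,j_0)$.

The empty base satisfies $G_0$. Hence $\mathfrak W_m\models\chi$ iff $((\emptyset,\emptyset),\mathbf S_\Pi)\models\chi^*$. Both $\Pi$ and $\chi^*$ are computable in time polynomial in $m$ and $|\chi|$. ∎
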